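# Accelerating and non-accelerating parameters of the nonlinear AOR method for complementarity problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which parameters $(r,\omega)$ the synchronous form of Bai's nonlinear accelerated overrelaxation (AOR) method achieves globally the square-root speed-up of optimal linear SOR. The mapping of the complementarity problem is $Ax+\Phi(x)$, with $\Phi$ continuous, diagonal and isotone. The symmetric matrix $A$ lies in a class $\mathcal A_\rho$, $0<\rho<1$, defined by a numerical radius. This class contains, in every ordering, the symmetric H-matrices with positive diagonal whose Jacobi matrix $B$ satisfies $\rho(|B|)\le\rho$.

Let $\sigma=\sqrt{1-\rho^2}$. For $r=2/(1+\sigma)$ and $0<\omega\le1$ we prove convergence from every initial vector with factor at most $\sqrt{1-\omega\sigma}$, with constants independent of the dimension and of $\Phi$. For each fixed $\omega>1$, no $r$ gives a worst-case factor over $\mathcal A_\rho$ better than $1-O(\sigma^2)$. In the range $0\le r\le\omega$ of Bai's theory, the worst-case factor is at least $1-12\sigma^2$ already for the linear complementarity problems of any one red-black ordered Stieltjes matrix with $\rho(B)=\rho$.

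*AMS classification:* 65H10; 65F10; 90C33

*Keywords:* Nonlinear complementarity problem; Relaxation method; Global convergence rate; Numerical radius; Periodic orbit

## 1. Introduction

For $F=(f_1,\dots,f_n)^T:R^n\to R^n$, we study the problem

$$\mathrm{NCP}(F):\qquad x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$

Extending the work of Bai and Wang [4], Bai [2] applied the AOR technique [7] to Mangasarian's equation [12] for this problem. His Method I solves one scalar complementarity problem for each component and relaxes the result twice. The factor $r$ is used within the current sweep, and the factor $\omega$ forms the next iterate. He proved local convergence at nondegenerate solutions with an H-matrix Jacobian, for $0\le r\le\omega<2/(1+\rho)$. Here $\rho$ is the spectral radius of the absolute value of the Jacobi iteration matrix. Related H-matrix theory for linear problems is given in [3].

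It is suggested in [2] that tuning the two parameters can improve the convergence substantially, but no rate is given. For consistently ordered positive definite linear systems the benchmark is Young's choice $r=\omega=2/(1+\sigma)$, where $\sigma=\sqrt{1-\rho^2}$. It replaces the factor $1-\sigma^2$ by about $1-2\sigma$. Kahan and Varga showed that a gain of this order survives for Stieltjes matrices in arbitrary ordering [16, Section 4.4]. Which pairs $(r,\omega)$, if any, keep this gain for complementarity problems, whose active set changes during the iteration?

We treat this question for the synchronous method and $F(x)=Ax+\Phi(x)$, where $\Phi$ is diagonal and isotone and $A$ belongs to the class $\mathcal A_\rho$ of Section 3. The answer is that Young's value should be given to $r$ alone.

- With $r=2/(1+\sigma)$ and $\omega\le1$, the global factor is at most $\sqrt{1-\omega\sigma}$ (Theorem 4.1). A local version holds for general $F$ with $F'(x^*)\in\mathcal A_\rho$, without nondegeneracy (Theorem 4.2).
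- No pair with $r\le\omega$ accelerates in the worst case, even for the red-black five-point obstacle problem (Theorem 5.1).
- On the whole class $\mathcal A_\rho$, a fixed $\omega$ permits acceleration if and only if $\omega\le1$ (Theorems 5.2 and 5.3).

The closest earlier results known to us are the following. For affine $F$ and $\omega\le1$ the method belongs to Mangasarian's family [13], whose convergence follows from descent of the energy. Linear rates for matrix splittings, in terms of error-bound constants, are due to Luo and Tseng [11]. These results do not give a square-root rate.

For a red-black ordering and $\omega=1$, the method is two-block alternating minimization with extrapolation. Chambolle and Pock [5] used the fact that such a scheme is an accelerated proximal gradient method, so in this special case the rate is Nesterov's [14]. That reduction needs two blocks. Accelerated cyclic methods for more blocks use a backward sweep [9] or auxiliary averaged sequences [10]. Theorem 4.1 needs neither, and for H-matrices it allows every ordering.

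Our negative results combine periodic orbits with a linear lower bound. This strategy comes from work on the heavy-ball method by Lessard, Recht and Packard [8] and by Goujaud, Taylor and Dieuleveut [6].

## 2. Establishment of the method

Except in Theorem 4.2, we assume

$$F(x)=Ax+\Phi(x),\qquad \Phi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n))^T, \tag{2.1}$$

where $A$ is symmetric positive definite and each $\varphi_m:R\to R$ is continuous and nondecreasing. A constant $\Phi=q$ gives a linear complementarity problem. Put

$$\Psi(x)=\sum_m\int_0^{x_m}\varphi_m(s)\,ds\quad\text{for }x\ge0,$$

and $\Psi(x)=+\infty$ otherwise. The unique solution $x^*$ of NCP($F$) is the minimizer of $\frac12x^TAx+\Psi(x)$.

**Method I.** *Choose $x^0\in R^n$, $r\ge0$ and $\omega>0$. In sweep $k=0,1,\dots$, for $m=1,\dots,n$ in turn, determine $\hat x_m^k$ from*

$$\min\{\hat x_m^k,\ f_m(\tilde x_1^k,\dots,\tilde x_{m-1}^k,\hat x_m^k,x_{m+1}^k,\dots,x_n^k)\}=0, \tag{2.2}$$

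*and set*

$$\tilde x_m^k=r\hat x_m^k+(1-r)x_m^k,\qquad x_m^{k+1}=\omega\hat x_m^k+(1-\omega)x_m^k. \tag{2.3}$$

Equation (2.2) has exactly one root, and by [12] it is equivalent to the scalar equation used in [2]. So this is Method I of [2] with one processor, the splitting $F^{(1)}(x;y)=F(y)$, and no delays.

The same iterates arise with several synchronized processors, each using this splitting, and with arbitrary weighting matrices. It suffices that each processor's index set contain, along with $m$, every $j<m$ with $a_{mj}\ne0$. By induction on $m$, each processor then computes the values (2.2). For an ordering by $c$ colours, this requires at most $c-1$ layers of overlap. We make no claim about delayed iterations.

We define the *global convergence factor* $\gamma(F;r,\omega)$ as the infimum of those $\gamma>0$ for which there is a constant $C$ with

$$\|x^k-x^*\|\le C\gamma^k\|x^0-x^*\|\qquad\text{for all }x^0\in R^n,\ k\ge0 .$$

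Norms without a subscript are Euclidean. A nonconstant periodic orbit forces $\gamma(F;r,\omega)\ge1$.

## 3. Preliminaries

Write $A=D-L_A-L_A^T$, with $D$ positive diagonal and $L_A$ strictly lower triangular. Put

$$L=D^{-1/2}L_AD^{-1/2},\qquad B=L+L^T,\qquad \|x\|_D=\|D^{1/2}x\| .$$

Replacing $x$ by $D^{1/2}x$ and $F$ by $D^{-1/2}F$ preserves (2.1) and commutes with Method I. We may therefore assume $D=I$ when convenient.

For $0<\rho<1$, let $\mathcal A_\rho$ be the set of symmetric matrices with positive diagonal, of any order, such that

$$|z^*Lz|\le\tfrac\rho2\|z\|^2\qquad\text{for all }z\in C^n. \tag{3.1}$$

These matrices are positive definite, and $\mathcal A_\rho$ increases with $\rho$. Throughout, $\sigma=\sqrt{1-\rho^2}$. The class contains two standard families.

1. If $\rho(|B|)\le\rho$, then $A\in\mathcal A_\rho$, because $|z^*Lz|\le\frac12|z|^T|B||z|$. This covers all symmetric H-matrices with positive diagonal, in every ordering.
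2. If $A$ is consistently ordered and $\rho(B)\le\rho$, then $A\in\mathcal A_\rho$, because all the Hermitian matrices $e^{i\psi}L+e^{-i\psi}L^T$ have the spectrum of $B$.

**Lemma 3.1.** *If $A\in\mathcal A_\rho$, there are real matrices $X,Y$ with*

$$X^TX+Y^TY=I,\qquad L=\rho\,Y^TX .$$

**Proof.** Ando's theorem [1] states that if $|z^*Tz|\le\|z\|^2$ for all complex $z$, then there is a Hermitian $Z$ such that

$$\begin{pmatrix}I+Z&T\\T^*&I-Z\end{pmatrix}$$

is positive semidefinite. Apply it to $T=2L/\rho$. Averaging with the complex conjugate, we may take $Z$ real. Now factor one half of this matrix as $(Y\ \ X)^T(Y\ \ X)$. □

The next identity is the basis of the convergence proof.

**Lemma 3.2.** *Let $\theta=1-\sigma$, $r=2/(1+\sigma)$, $\beta=r-1$ and $Q(x,y)=\|\rho y-\theta x\|^2/(2\theta)$. For real vectors $x,y,x',y'$ of equal length,*

$$\begin{aligned}
&\langle\rho y-x',\,x'-\theta x\rangle+\langle\rho(rx'-\beta x)-y',\,y'-\theta y\rangle+Q(x',y')-\theta Q(x,y)\\
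&\qquad=-\frac\theta2\Big\|y'-y-\frac{\rho}{1+\sigma}(x'-x)\Big\|^2-\frac{\sigma}{2(1+\sigma)}\|\rho y+\theta x-2x'\|^2 .
\end{aligned}$$

**Proof.** It suffices to treat scalars. Use $\rho^2=\theta(1+\sigma)$, $\beta=\theta/(1+\sigma)$ and $\theta r=2\beta$. After multiplication by $-2$, both sides expand to

$$\begin{aligned}
&(1+\sigma)x'^2+\theta y'^2+\theta^2x^2+\rho^2y^2-2\theta xx'-2\theta yy'\\
&\qquad-2\rho\beta x'y'-2\theta\rho\beta xy+2\rho(2\beta-1)x'y+2\rho\beta xy' .\qquad\square
\end{aligned}$$

We call $A$ *red-black ordered* if $B=\begin{pmatrix}0&C\\C^T&0\end{pmatrix}$. The following bounds come from the linear AOR iteration.

**Lemma 3.3.** *Let $A$ be red-black ordered with $\rho(B)=\rho\in(0,1)$, and let $\gamma_A=\sup_q\gamma(Ax+q;r,\omega)$. Then*

- (a) $\gamma_A\ge1-\omega\sigma$;
- (b) $\gamma_A\ge1-2\omega\sigma^2/(2-r)$ *if* $0\le r<2$;
- (c) $\gamma_A\ge1-\sigma^2$ *if* $r\ge2$;
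- (d) $\gamma_A\ge1$ *if* $\omega\ge2$.

**Proof.** Let $D=I$, and choose $q$ so that $x^*>0$. Any fixed number of sweeps is then affine near $x^*$. Hence $\gamma_A$ is at least the spectral radius of the linearized sweep.

Take unit vectors $u,w$ with $Cw=\rho u$ and $C^Tu=\rho w$. On the span of $(u,0)$ and $(0,w)$, the linearized sweep is $I-\omega P$, where

$$P=\begin{pmatrix}1&-\rho\\ \rho(r-1)&1-r\rho^2\end{pmatrix},\qquad \det P=\sigma^2,\qquad \operatorname{tr}P=2-r\rho^2 .$$

Some eigenvalue of $P$ has modulus at most $\sigma$, which gives (a). If $r<2$, one eigenvalue has modulus at least $(2-r)/2$. The other then has modulus at most $2\sigma^2/(2-r)$, which gives (b). If $r\ge2$, then

$$\det(I-\omega P)\ge1-\omega(2-\omega)\sigma^2\ge1-\sigma^2,$$

which gives (c). For (d), take $q>0$. Near $x^*=0$ the sweep is $x\mapsto(1-\omega)x$. □

Finally, we describe orbits of period three. On 3-periodic sequences let $(Su)^k=u^{k+1}$, and put

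$$G_1(z)=\frac{\omega}{z-1+\omega},\qquad G_2(z)=r+(1-r)G_1(z).$$

The operators $G_1(S)$ and $G_2(S)$ are well defined, since $1-\omega$ is not a cube root of unity.

**Lemma 3.4.** *Let $\hat x$ be a nonconstant 3-periodic sequence of nonnegative vectors, and put*

$$x=G_1(S)\hat x,\qquad\tilde x=G_2(S)\hat x,\qquad v=L_A\tilde x+L_A^Tx-D\hat x,\qquad q_m=\max_kv_m^k .$$

*Suppose that $v_m^k=q_m$ whenever $\hat x_m^k>0$. Then $x$ is a nonconstant periodic orbit of Method I for $F(x)=Ax+q$.*

**Proof.** The definitions of $G_1$ and $G_2$ give (2.3). The value of $f_m$ in (2.2) is $q_m-v_m^k$. It is nonnegative and vanishes when $\hat x^k_m>0$. If $x$ were constant, (2.3) would make $\hat x$ constant. □

To verify the hypothesis we use

$$\zeta=e^{2\pi i/3},\qquad \delta^k=\tfrac13(1+2\operatorname{Re}\zeta^k),\qquad \Sigma=\{\kappa\in C:\ |\operatorname{Im}\kappa|\le\sqrt3\operatorname{Re}\kappa\}.$$

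Thus $\delta^k=1$ if $3\mid k$, and $\delta^k=0$ otherwise. The sector $\Sigma$ is the cone generated by $-\zeta$ and $-\zeta^2$, and

$$\kappa\in\Sigma\quad\Longrightarrow\quad\operatorname{Re}(\kappa\zeta^k)\le\operatorname{Re}\kappa\quad\text{for all }k. \tag{3.2}$$

The same sector occurs in control theory as a phase limitation for stability multipliers [17].

## 4. Accelerated convergence theories

**Theorem 4.1.** *Let $F$ have the form (2.1) with $A\in\mathcal A_\rho$, and let*

$$r=\frac2{1+\sigma},\qquad0<\omega\le1 .$$

*Then, for every $x^0\in R^n$ and $k\ge0$, Method I satisfies*

$$\|x^k-x^*\|_D\le400\,\sigma^{-3}(1-\omega\sigma)^{k/2}\,\|x^0-x^*\|_D . \tag{4.1}$$

**Proof.** Assume $D=I$, and use the notation of Lemmas 3.1 and 3.2. Put

$$\lambda=1-\omega\sigma,\qquad e^k=x^k-x^*,\qquad p^k=\hat x^k-x^*,$$

$$g(e)=\Psi(x^*+e)-\Psi(x^*)+e^TAx^* .$$

The function $g$ is convex, and $g\ge g(0)=0$ because $-Ax^*\in\partial\Psi(x^*)$. Equations (2.2) and (2.3) say that

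$$v^k:=L(rp^k-\beta e^k)+L^Te^k-p^k\in\partial g(p^k),\qquad e^{k+1}=(1-\omega)e^k+\omega p^k. \tag{4.2}$$

*Step 1: a bound for one sweep.* Since $0\in\partial g(0)$, we have $\langle v^k,p^k\rangle\ge0$. Lemma 3.1 gives $\|L\|\le1$, and (3.1) gives $p^TLp\le\frac12\|p\|^2$. Hence

$$\|p^k\|^2\le\tfrac r2\|p^k\|^2+r\|p^k\|\|e^k\|,$$

so $\|p^k\|\le2\|e^k\|/\sigma$. Consequently

$$\|v^k\|\le\|v^k+p^k\|\le2\|p^k\|+2\|e^k\|\le6\|e^k\|/\sigma. \tag{4.3}$$

*Step 2: a Lyapunov inequality.* By Lemma 3.1,

$$v^k=X^T(\rho Ye^k-Xp^k)+Y^T\big(\rho X(rp^k-\beta e^k)-Yp^k\big).$$

Write $Q(e)=Q(Xe,Ye)$, and put

$$a_k=\rho Ye^k-\theta Xe^k,\qquad d_k=\rho Ye^k+\theta Xe^k-2Xp^k .$$

Lemma 3.2, with $(x,y,x',y')=(Xe^k,Ye^k,Xp^k,Yp^k)$, yields

$$\langle v^k,p^k-\theta e^k\rangle+Q(p^k)\le\theta Q(e^k)-\tfrac\sigma4\|d_k\|^2. \tag{4.4}$$

Since $x^0$ need not be feasible, we evaluate $g$ at $\bar e^k=e^k-(1-\omega)^ke^0$. This sequence satisfies $\bar e^0=0$ and $\bar e^{k+1}=(1-\omega)\bar e^k+\omega p^k$. As $\omega\le1$, the quantity

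$$V_k=g(\bar e^k)+Q(e^k)$$

is finite and nonnegative. The subgradient inequality and $g(\theta\bar e^k)\le\theta g(\bar e^k)$ give

$$g(p^k)\le\theta g(\bar e^k)+\langle v^k,p^k-\theta e^k\rangle+\theta(1-\omega)^k\langle v^k,e^0\rangle .$$

Convexity of $g$ and $Q$ gives $V_{k+1}\le(1-\omega)V_k+\omega\big(g(p^k)+Q(p^k)\big)$. Combining these two inequalities with (4.4), we obtain

$$V_{k+1}\le\lambda V_k-\tfrac{\omega\sigma}4\|d_k\|^2+\omega\theta(1-\omega)^k\langle v^k,e^0\rangle. \tag{4.5}$$

Fix $K$, and let $M=\max_{k\le K}\lambda^{-k/2}\|e^k\|$, so that $M\ge\|e^0\|$. We have

$$Q(e)=\tfrac12\big\|\sqrt{1+\sigma}\,Ye-\sqrt{1-\sigma}\,Xe\big\|^2, \tag{4.6}$$

and therefore $V_0\le\|e^0\|^2$. Moreover,

$$\theta\le\lambda,\qquad\frac{1-\omega}{\sqrt\lambda}\le\sqrt{1-\omega},\qquad\omega\sum_{k\ge0}(1-\omega)^{k/2}\le2 .$$

Multiply (4.5) by $\lambda^{-k-1}$, sum, and use (4.3). For $k\le K$ this gives

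$$\lambda^{-k}V_k+\frac{\omega\sigma}4\sum_{j<k}\lambda^{-j-1}\|d_j\|^2\le\|e^0\|^2+\frac{12M\|e^0\|}\sigma\le E:=\frac{13M\|e^0\|}\sigma. \tag{4.7}$$

*Step 3: recovering the error.* The form $Q$ may be singular, so we use the sum in (4.7) as well. Since $Xp^k=\theta Xe^k+\frac12(a_k-d_k)$,

$$Xe^{k+1}=\lambda Xe^k+\tfrac\omega2(a_k-d_k).$$

It follows that

$$\lambda^{-k/2}\|Xe^k\|\le\|e^0\|+\frac\omega2\sum_{j<k}\lambda^{(k-1-j)/2}\,\lambda^{-(j+1)/2}\big(\|a_j\|+\|d_j\|\big).$$

We have $\|a_j\|^2=2\theta Q(e^j)\le2\lambda^{j+1}E$ and $\sum_{i\ge0}\lambda^{i/2}\le2/(\omega\sigma)$. So the terms with $a_j$ contribute at most $\sqrt{2E}/\sigma$. By the Cauchy–Schwarz inequality and (4.7), the terms with $d_j$ contribute at most

$$\frac\omega2\Big(\frac1{\omega\sigma}\Big)^{1/2}\Big(\frac{4E}{\omega\sigma}\Big)^{1/2}=\frac{\sqrt E}\sigma .$$

By (4.6), $\|Ye^k\|\le\|Xe^k\|+\sqrt{2V_k}$. Since $\|e^k\|^2=\|Xe^k\|^2+\|Ye^k\|^2$, this gives $\|e^k\|\le\sqrt2\|Xe^k\|+\sqrt{2V_k}$. Altogether,

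$$M\le\sqrt2\,\|e^0\|+5\sqrt E/\sigma\le20\,\sigma^{-3/2}\sqrt{M\|e^0\|}.$$

Thus $M\le400\sigma^{-3}\|e^0\|$ for every $K$, which is (4.1). □

The matrices $X$ and $Y$ occur only in the proof. The method needs only an upper bound $\rho<1$ in (3.1). With $\omega=1$, it reduces the error by a factor $\varepsilon$ in $O(\sigma^{-1}\log(2/(\sigma\varepsilon)))$ sweeps.

As a yardstick, take the condition number $(1+\rho)/(1-\rho)$, the worst possible for the scaled matrices in $\mathcal A_\rho$. For smooth strongly convex functions with this condition number, the standard factor for the squared error is $1-\sigma/(1+\rho)$ for Nesterov's method [14]. For the triple momentum method [15] it is

$$\Big(1-\frac\sigma{1+\rho}\Big)^2=\frac{2(1-\sigma)}{1+\rho}.$$

Our factor $1-\sigma$ is smaller than both, although those methods address a different problem class.

**Theorem 4.2.** *Let $F$ be any mapping that is continuously differentiable near a solution $x^*$ of NCP($F$), possibly degenerate, and let $F'(x^*)\in\mathcal A_\rho$. Take $r$ and $\omega$ as in Theorem 4.1, and in (2.2) take the root near $x_m^*$. Then $x^*$ is an attraction point of Method I, and for $x^0$ near $x^*$,*

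$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\sqrt{1-\omega\sigma}.$$

**Proof.** The point $x^*$ also solves the problem for $F_0(x)=F(x^*)+F'(x^*)(x-x^*)$. Let $T$ and $T_0$ be the sweeps for $F$ and $F_0$. The map $T_0$ is continuous and piecewise affine, hence Lipschitz.

Near $x^*$, the left side of (2.2) increases in $\hat x_m$ with difference quotients bounded away from zero. Also $F(y)-F_0(y)=o(\|y-x^*\|)$. Induction on $m$ therefore shows that the local roots exist, are unique, and differ from those for $F_0$ by $o(\|x-x^*\|)$. It follows that

$$T^N(x)=T_0^N(x)+o(\|x-x^*\|)\qquad\text{for each fixed }N.$$

Given $\gamma\in(\sqrt{1-\omega\sigma},1)$, choose $N$ with $400\sigma^{-3}(1-\omega\sigma)^{N/2}<\gamma^N$. By Theorem 4.1, $\|T^N(x)-x^*\|_D\le\gamma^N\|x-x^*\|_D$ near $x^*$. This proves attraction. A convergent orbit eventually enters the neighbourhood belonging to each such $\gamma$, which proves the bound. □

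## 5. Non-acceleration theories

The parameters of Theorem 4.1 satisfy $\omega\le1<r$. We first show that $r>\omega$ cannot be avoided. A Stieltjes matrix is a symmetric nonsingular M-matrix.

**Theorem 5.1.** *Let $A$ be any red-black ordered Stieltjes matrix with $\rho(B)=\rho\in(0,1)$. For every pair with $0\le r\le\omega$,*

$$\sup_q\gamma(Ax+q;r,\omega)\ge1-12\sigma^2 .$$

*If $\rho^2\ge2/3$ and $5/3\le r\le\omega<2$, then Method I has an orbit of period three for some $q$.*

**Proof.** The inequality is trivial if $\rho^2<2/3$. It follows from Lemma 3.3(d) if $\omega\ge2$, and from Lemma 3.3(b) if $\omega<2$ and $r\le5/3$. It remains to construct the orbit.

Let $D=I$. Since $C\ge0$, there are nonzero vectors $u,w\ge0$ with $Cw=\rho u$ and $C^Tu=\rho w$. Put

$$\hat x^k=\Big(\delta^ku,\ \big[\rho(G_2(S)\delta)^k+M\big]w\Big),$$

with the constant $M$ large enough that $\hat x^k\ge0$. In Lemma 3.4, the second block of $v^k$ is the constant $-Mw$. The first block is

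$$\Big(\text{const}+\tfrac23\operatorname{Re}(\kappa\zeta^k)\Big)u,\qquad\kappa=\rho^2G_1(\zeta)G_2(\zeta)-1 .$$

By (3.2), it suffices to show that $\kappa\in\Sigma$.

Put $\tau=\omega-1\in[2/3,1)$, $h=\omega-r\in[0,\tau-2/3]$ and $\Delta=1-\tau+\tau^2$. Since $(\zeta+\tau)^{-1}=(\zeta^2+\tau)/\Delta$,

$$G_1(\zeta)G_2(\zeta)=\frac{\omega(r\zeta+h)}{(\zeta+\tau)^2}=\frac\omega{\Delta^2}(k_0+k_1\zeta+k_2\zeta^2),$$

where

$$k_0=2\tau r+\tau^2h,\qquad k_1=\tau^2r+h,\qquad k_2=r+2\tau h .$$

A number $s_0+s_1\zeta+s_2\zeta^2$ with real coefficients lies in $\Sigma$ when $s_0\ge\max(s_1,s_2)$. Here $k_2-k_1=(1-\tau^2)r+(2\tau-1)h\ge0$. So we need only $\rho^2\omega(k_0-k_2)\ge\Delta^2$.

We have

$$k_0-k_2=(2\tau-1)r-\tau(2-\tau)h\ge\tfrac53(2\tau-1)-\big(\tau-\tfrac23\big)=\tfrac13(7\tau-3).$$

On $[2/3,1]$, both $10\tau^2+4\tau-7>0$ and $\Delta\le(1+2\tau)/3$ hold. Hence

$$\rho^2\omega(k_0-k_2)\ge\tfrac29(1+\tau)(7\tau-3)\ge\tfrac19(1+2\tau)^2\ge\Delta^2 .\qquad\square$$

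For example, consider the red-black five-point Laplacian on the unit square with mesh size $h$, for which $\sigma=\sin\pi h$. Every pair with $r\le\omega$ has a worst-case factor of at least $1-12\sin^2\pi h$ on its obstacle problems. The pair $r=2/(1+\sin\pi h)$, $\omega=1$ has a factor of at most $\sqrt{1-\sin\pi h}$ on all of them.

Next we show that the restriction $\omega\le1$ is exact for the classes $\mathcal A_\rho$.

**Theorem 5.2.** *For every $\omega\in(1,2)$ there are $r_0\in(0,2)$, $\rho_0\in(0,1)$ and $A\in\mathcal A_{\rho_0}$ with the following property. For each $r\in[r_0,2]$, there is a $q$ such that Method I for $F(x)=Ax+q$ has an orbit of period three.*

**Proof.** *Step 1: reduction to a weighted graph.* Take a graph with ordered nodes and no isolated node. Give each edge $l\to m$, $l<m$, data $(a,b,c)$ with $a,b>0$, $c\in C$ and $ab=|c|^2$. Attach three unknowns, indexed by $j=0,1,2$, to each node, and order the unknowns node by node.

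Let $U(c)$ be the real $3\times3$ matrix with entries $U(c)_{jj'}=\frac23\operatorname{Re}(c\zeta^{j-j'})$. It annihilates constant vectors and multiplies $(1,\zeta,\zeta^2)^T$ by $c$. Also $U(c)^T=U(\bar c)$ and $\|U(c)\|=|c|$.

Define $A$ by the blocks $(L_A)_{ml}=\rho_0U(c)$ on the edges, and by the diagonal blocks $D_mI_3$, where

$$D_m=\sum_{\text{edges leaving }m}a+\sum_{\text{edges entering }m}b .$$

For a complex vector $z$ with blocks $z_m$,

$$|z^*L_Az|\le\rho_0\sum_{l\to m}|c|\,\|z_l\|\|z_m\|\le\frac{\rho_0}2\sum_{l\to m}\big(a\|z_l\|^2+b\|z_m\|^2\big)=\frac{\rho_0}2z^*Dz .$$

Thus $A\in\mathcal A_{\rho_0}$ whenever $0<\rho_0<1$.

In Lemma 3.4 take $\hat x^k_{m,j}=\delta^{k+j}$. Then $v^k_{m,j}=-\frac13D_m+\frac23\operatorname{Re}(\kappa_m\zeta^{k+j})$, where

$$\kappa_m=\sum_{\text{edges leaving }m}\big(\rho_0G_1(\zeta)\bar c-a\big)+\sum_{\text{edges entering }m}\big(\rho_0G_2(\zeta)c-b\big). \tag{5.1}$$

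By (3.2), we obtain a periodic orbit if every $\kappa_m$ lies in $\Sigma$. The $\kappa_m$ are continuous in $(r,\rho_0)$. It therefore suffices to find a graph for which all of them lie in the interior $\Sigma^\circ$ at $r=2$, $\rho_0=1$.

*Step 2: three kinds of edges.* At these values, $G_1(\zeta)=1+W$ and $G_2(\zeta)=1-W$, where

$$\frac1W=\frac{\omega}{1-\zeta}-1=-\frac{2-\omega}2+i\frac\omega{2\sqrt3}.$$

Hence $\operatorname{Re}W<0$ and

$$|\arg(iW)|=\arctan\frac{\sqrt3\,(2-\omega)}{\omega}<\frac\pi3 .$$

The last inequality is where $\omega>1$ is used. It says that $iW\in\Sigma^\circ$.

A *chain edge* has data $(1,1,e^{-i\psi})$. Its contributions to (5.1) at its first and second node are

$$T=(1+W)e^{i\psi}-1,\qquad H=(1-W)e^{-i\psi}-1 .$$

As $\psi\to0$, we have $T\to W$, $H\to-W$ and $T+H=2i\psi W+O(\psi^2)$.

Put $t=-1/(2\operatorname{Re}W)>0$ and $\varepsilon=|W|^2/2$. The *terminal edge* has data

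$$a=t(1+\varepsilon),\qquad b=\frac{t|1-W|^2}{1+\varepsilon},\qquad c=t(1-\overline W).$$

At its second node it contributes the positive number $t|1-W|^2\varepsilon/(1+\varepsilon)$. At its first node it contributes $T'=-tW^2-t\varepsilon$. The identity $W^2=2W\operatorname{Re}W-|W|^2$ gives

$$-W+T'=t|W|^2/2>0 .$$

We can therefore fix a small $\psi>0$ such that

$$T+H\in\Sigma^\circ,\qquad H+T'\in\Sigma^\circ,\qquad T\ne2 .$$

Then fix $\chi>1$ so close to $1$ that $H+\chi T\in\Sigma^\circ$.

The *closing edge* has $a=1$, $\bar c=(2-T)/(1+W)$ and $b=|c|^2$. It contributes $1-T$ at its first node, and some fixed number $H'$ at its second node.

*Step 3: the graph.* Take the nodes $0,1,\dots,N+1$, with $N\ge2$, and the following edges:

- a chain edge $m-1\to m$ for $m=1,\dots,N$, with its data multiplied by $\chi^{m-1}$;
- the terminal edge $N\to N+1$, with its data multiplied by $\chi^{N-1}$;
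- the closing edge $0\to N$.

Formula (5.1) gives $\kappa_0=1$, $\kappa_{N+1}>0$ and

$$\kappa_m=\chi^{m-1}(H+\chi T)\quad(0<m<N),\qquad \kappa_N=\chi^{N-1}(H+T')+H' .$$

For large $N$, all of these lie in $\Sigma^\circ$. □

To summarize, let $\Gamma_\rho(r,\omega)$ be the supremum of $\gamma(F;r,\omega)$ over all mappings (2.1) with $A\in\mathcal A_\rho$.

**Theorem 5.3.** *If $0<\omega\le1$, then for all $\rho\in(0,1)$,*

$$1-\omega\sigma\le\inf_{r\ge0}\Gamma_\rho(r,\omega)\le\sqrt{1-\omega\sigma}.$$

*If $\omega>1$, there is a constant $c_\omega$ such that for all $\rho\in(0,1)$,*

$$\inf_{r\ge0}\Gamma_\rho(r,\omega)\ge1-c_\omega\sigma^2 .$$

*Both lower bounds hold already for linear complementarity problems.*

**Proof.** The first assertion follows from Lemma 3.3(a) and Theorem 4.1. The case $\omega\ge2$ is Lemma 3.3(d).

Let $1<\omega<2$, and take $r_0$ and $\rho_0$ from Theorem 5.2. For $\rho\ge\rho_0$, that theorem gives $\Gamma_\rho(r,\omega)\ge1$ when $r_0\le r\le2$. Lemma 3.3(b) and (c) cover the other values of $r$. The constant

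$$c_\omega=\max\Big\{\frac4{2-r_0},\ \frac1{1-\rho_0^2}\Big\}$$

works in all these cases, and it makes the bound trivial for $\rho<\rho_0$. □

We end with two limits of the negative results. They concern the worst initial vector in $R^n$, and we do not claim that the periodic orbits are attracting. Also, the matrices of Theorem 5.2 satisfy (3.1) but need not be H-matrices. Whether $\omega=1$ remains the exact boundary within the smaller class of symmetric H-matrices is left open.

## References

[1] T. Ando, Structure of operators with numerical radius one, Acta Sci. Math. (Szeged) 34 (1973) 11–15.

[2] Z.-Z. Bai, A class of asynchronous parallel nonlinear accelerated overrelaxation methods for the nonlinear complementarity problems, J. Comput. Appl. Math. 93 (1998) 35–44.

[3] Z.-Z. Bai, Y.-G. Huang, A class of asynchronous parallel multisplitting relaxation methods for large sparse linear complementarity problems, J. Comput. Math. 21 (2003) 773–790.

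[4] Z.-Z. Bai, D.-R. Wang, A class of parallel nonlinear multisplitting relaxation methods for the large sparse nonlinear complementarity problems, Comput. Math. Appl. 32 (8) (1996).

[5] A. Chambolle, T. Pock, A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions, SMAI J. Comput. Math. 1 (2015) 29–54.

[6] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[7] A. Hadjidimos, Accelerated overrelaxation method, Math. Comp. 32 (1978) 149–157.

[8] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57–95.

[9] X. Li, D. Sun, K.-C. Toh, A block symmetric Gauss–Seidel decomposition theorem for convex composite quadratic programming and its applications, arXiv:1703.06629.

[10] C.Y. Lin, C. Song, J. Diakonikolas, Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization, in: Proc. 40th International Conference on Machine Learning, 2023.

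[11] Z.-Q. Luo, P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, SIAM J. Optim. 2 (1992) 43–54.

[12] O.L. Mangasarian, Equivalence of the complementarity problem to a system of nonlinear equations, SIAM J. Appl. Math. 31 (1976) 89–92.

[13] O.L. Mangasarian, Solution of symmetric linear complementarity problems by iterative methods, J. Optim. Theory Appl. 22 (1977) 465–485.

[14] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[15] B. Van Scoy, R.A. Freeman, K.M. Lynch, The fastest known globally convergent first-order method for minimizing strongly convex functions, IEEE Control Syst. Lett. 2 (2018) 49–54.

[16] R.S. Varga, Matrix Iterative Analysis, Prentice-Hall, Englewood Cliffs, NJ, 1962.

[17] J. Zhang, J. Carrasco, W.P. Heath, Duality bounds for discrete-time Zames–Falb multipliers, arXiv:2008.11975.
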